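# Nearest neighbors on the pot-pot plot: universal consistency and rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pot-pot classifier of Pokotylo and Mosler maps each observation to its vector of weighted class-wise kernel density estimates and applies $k$-nearest neighbors to the images. Their consistency theorem concerns two continuously distributed classes and one scalar bandwidth. For smooth kernels, including the Gaussian, we prove strong Bayes consistency for any number of classes with arbitrary densities, each class having its own full bandwidth matrix. Subject to growth conditions, the matrices and $k$ may depend on the training data in any way. With a common matrix and randomized tie-breaking, the classifier is strongly consistent for every distribution. For two classes and the Gaussian kernel, it attains the minimax rate over Hölder classes up to a factor $\log^2 n$. No sample splitting is used. Some restriction on the kernel is unavoidable: the earlier theorem is stated for all continuous regular kernels, and we construct one for which it fails.

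**Key words:** Potential functions, $k$-nearest neighbors, strong universal consistency, data-dependent bandwidth, minimax rate.

**Mathematics Subject Classification:** 62H30, 62G07, 62G20

## 1 Introduction

In supervised classification, $n$ labelled points of $\mathbb R^d$ are used to assign a new point to one of $q$ classes. A rule is *strongly Bayes consistent* if its error probability converges almost surely to the smallest possible one. The kernel rule and the $k$-nearest neighbor ($k$-NN) rule are the classical examples; see Devroye et al. (1996).

Pokotylo and Mosler (2016) combine these two rules. The *potential* of a class is its kernel density estimate times its relative frequency. Replacing each point by its $q$ potentials gives the *pot-pot plot*, and $k$-NN is run on this plot. Their Theorem 5.1 asserts strong consistency for two continuously distributed classes, any continuous regular kernel, and $k\to\infty$, $k/n\to0$. The proof takes a common scalar bandwidth $h\to0$ for which $nh^d$ grows at least like a power of $n$.

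That proof applies the classical $k$-NN theorem to the plotted points. However, these points are not an independent sample from a fixed distribution. The transformation changes with $n$ and is computed from the labels that afterwards vote. In particular, every training point raises the potential of its own class at its own location. We show that this can destroy consistency, and we then control it in a much wider setting.

Our results are the following.

- For smooth kernels and classes with densities, the unmodified rule is strongly consistent for every $q$, with separate data-dependent bandwidth matrices and data-dependent $k$ (Theorem 6.1).
- With a common matrix and randomized tie-breaking, no assumption on the distribution is needed (Theorem 6.2).
- With the Gaussian kernel, the randomized rule converges at an explicit rate. For two classes this rate is minimax up to logarithms, in every dimension (Theorem 6.3).
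- For a suitable continuous kernel the unmodified rule is inconsistent, even on uniformly distributed data (Theorem 7.1).

Section 2 defines the rule and discusses related work. Section 3 treats the potentials uniformly in the bandwidth. Section 4 bounds the risk of $k$-NN on an estimated plot, and Section 5 deals with near ties. Section 6 contains the consistency theorems and Section 7 the counterexample. Open points are collected in Section 8.

## 2 Pot-pot plot classification

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $\mathbb R^d\times\{1,\dots,q\}$, $q\ge2$. Write $\mu$ for the law of $X$, $\eta_j(x)=P(Y=j\mid X=x)$ and $\eta=(\eta_1,\dots,\eta_q)$. The Bayes risk is $L^*=1-E\max_j\eta_j(X)$. We denote the Euclidean, $\ell_1$ and spectral norms by $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|$, Lebesgue measure by $\lambda$, and the ball $\{|x|\le R\}$ by $\mathbb B_R$.

Call $K$ a *smooth kernel* if it is an infinitely differentiable probability density with $K(0)>0$, and $K$ and all its derivatives decay faster than any power. Outside Section 7, $K$ is smooth. Put
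$$
\Lambda_n=\begin{cases}(\log n)^{d+1}&\text{for the Gaussian kernel},\\ n^{\epsilon_0}&\text{otherwise},\end{cases}
$$
where $\epsilon_0>0$ is fixed and arbitrarily small.

For a positive definite matrix $H$ we always write $A=H^{-1/2}$ and $K_H(x)=\det A\cdot K(Ax)$. Given $H_1,\dots,H_q$, the *potential map* is
$$
\Phi=(\phi_1,\dots,\phi_q),\qquad \phi_j(x)=\frac1n\sum_{i\le n:\,Y_i=j}K_{H_j}(x-X_i).
$$
Joint scaling is the case $H_j=h^2\hat\Sigma$ and separate scaling is the case $H_j=h_j^2\hat\Sigma_j$, where $\hat\Sigma,\hat\Sigma_j$ are scatter estimates.

General distributions produce distance ties. A standard remedy is an additional random coordinate (Devroye et al., 1996, Section 11.2). Let $U,U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and independent of the data. Put $W=(X,U)$ and $W_i=(X_i,U_i)$, and let $\nu$ be the law of $W$. Functions of $x$ are also regarded as functions of $w=(x,u)$. Define
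$$
\bar\Phi(w)=(\Phi(x),\tau u).
$$
Let $N(w)$ hold the indices of the $k$ points $\bar\Phi(W_i)$ nearest to $\bar\Phi(w)$, and set
$$
\hat\eta_j(w)=\tfrac1k\#\{i\in N(w):Y_i=j\},\qquad g_n(w)\in\arg\max_j\hat\eta_j(w).
$$
Remaining ties are broken in any measurable way.

The *plain rule* has $\tau=0$ and is the rule of Pokotylo and Mosler. The *randomized rule* has $\tau=n^{-2}$, which for small bandwidths is far below the contribution of a single point to its own potential. The error probability given the training data, including the $U_i$, is denoted by $L_n$. Thus
$$
L_n-L^*=\int\big(\max_j\eta_j-\eta_{g_n}\big)\,d\nu. \tag{2.1}
$$

For $z\in\mathbb R_+^q\setminus\{0\}$ put $\pi(z)=z/|z|_1$, and let $\pi(0)$ be any probability vector. By the triangle inequality,
$$
|\pi(z')-\pi(z)|_1\le 2|z'-z|_1/|z|_1\qquad(z\ne0). \tag{2.2}
$$

The pot-pot plot is an analogue of the depth-depth plot of Li et al. (2012), whose Bayes consistency was established under ellipticity. Later two-stage classifiers use local depths or local distances as features. They fit an additive model (Dutta et al., 2016; Ghosh et al., 2024) or a polynomial separator (Gismondi et al., 2026). Paindaveine and Van Bever (2015) obtain consistency for nearly all densities with depth-based neighbors in the original space.

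Closest to Section 4 is the work of Rimanic et al. (2020), who bound the risk of $k$-NN after a *fixed* transformation. Hatko (2015) allows norms learned from an independent labelled sample. Our setting differs in that the transformation is nonparametric and is fitted to the voting labels, while $k$ may grow arbitrarily slowly.

Two of our tools are borrowed. The comparison of neighborhoods with balls of mass $k/n$ is from Devroye et al. (1994). The control of an estimated transformation through the entropy of a function class is familiar from regression with generated covariates (Mammen et al., 2012).

## 3 Multivariate bandwidth

Fix $R\ge1$ and deterministic sequences with
$$
b_n\to0,\qquad 0<v_n\le1,\qquad \rho_n:=\big(\Lambda_n/(nv_n)\big)^{1/2}\to0. \tag{3.1}
$$
The admissible bandwidth matrices are
$$
\mathcal H_n=\{H:\ \|H\|\le b_n^2,\ \det H^{1/2}\ge v_n\}.
$$

Throughout, $n$ is sufficiently large. Constants $C$ do not depend on $n$, $k$, the matrices or the sample. Constants $C_q$ depend on $q$ only. *With high probability* means outside an event of probability at most $Cn^{-2}$. By the Borel–Cantelli lemma, such a statement holds almost surely for all large $n$.

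We use McDiarmid's inequality (Devroye et al., 1996, Theorem 9.2): if changing one of $n$ independent arguments changes $J$ by at most $c/n$, then $P(J>EJ+t)\le\exp(-2nt^2/c^2)$.

For $H\in\mathcal H_n$, the eigenvalues of $A$ lie in $[1,n]$ and $1\le\det A\le1/v_n$. In particular, $|\Phi|_1\le \sup K/v_n\le n$. Differentiating on the convex set of symmetric matrices with eigenvalues in $[1,n]$, and using $|x|\le|Ax|$, gives
$$
|K_H(x)-K_{H'}(x')|\le Cn^{d+1}\big(\|A-A'\|+|x-x'|\big). \tag{3.2}
$$
Hence, for each fixed $a$, polynomially many members of $\mathcal H_n$ suffice to approximate all $K_H$, $H\in\mathcal H_n$, uniformly within $n^{-a}$.

Choose $c_0\in(0,1]$ with $K\ge K(0)/2$ on $[-c_0,c_0]^d$. The *cells* of $H$ are the preimages under $A$ of the lattice cubes of side $c_0$. A cell has diameter at most $\sqrt d$ and volume $c_0^d/\det A$. So at most $C\det A$ cells meet $\mathbb B_R$.

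The first lemma says that $o(n)$ bits describe the potential map to any polynomial accuracy. Its proof is the entropy argument of Kolmogorov and Tikhomirov (1959).

**Lemma 3.1.** *For each fixed $a\ge1$ there is a deterministic set $\mathcal N$ of potential maps, with $\log|\mathcal N|\le C\Lambda_n/v_n$, that has the following property. For every sample of size $n$ and all $H_1,\dots,H_q\in\mathcal H_n$, some $\Psi\in\mathcal N$ satisfies $\sup_{\mathbb B_R}|\Phi-\Psi|\le n^{-a}$.*

**Proof:** We treat each coordinate separately. By (3.2) we may fix $H$, at the cost of an error $n^{-a-1}$ and a polynomial factor in $|\mathcal N|$. Then $\phi_j(x)=\det A\cdot\psi(Ax)$, where $\psi$ is the convolution of $K$ with a measure of mass at most one. It suffices to approximate $\psi$ within $Cn^{-a-2}$ on each of $C/v_n$ lattice cubes, using at most $\exp(C\Lambda_n)$ functions per cube.

For the Gaussian kernel, $\psi$ is entire and $|\psi(y+\mathrm iy')|\le\exp(|y'|^2/2)$. By Cauchy's estimate on the unit polydisc, its Taylor coefficients at the center of a cube are bounded by $\exp(d/2)$. Keep the $m^d$ monomials whose exponents are all below $m$, and round their coefficients to multiples of $2^{-m}$. On the cube each centered coordinate has modulus at most $1/2$, so the error is at most $C2^{-m}$. There are at most $\exp(Cm^{d+1})$ such polynomials. Take $m=\lceil(a+2)\log_2n\rceil$.

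For a general smooth kernel, each derivative of $\psi$ is bounded by a constant. Divide the cube into $Cn^{\epsilon_0/2}$ subcubes of side at most $n^{-\epsilon_0/(2d)}$. On each, use a Taylor polynomial of sufficiently large fixed degree, with coefficients rounded to multiples of $n^{-a-2}$. This gives at most $\exp(Cn^{\epsilon_0/2}\log n)$ functions.

We have covered the potential maps by sup-norm balls of radius $Cn^{-a-1}\le n^{-a}/2$. Choose one potential map from each ball that contains one. ∎

Next we show that the potentials carry the posterior probabilities. Put $f_H=K_H*\mu$ and, with $\phi_j$ computed from $H$,
$$
\operatorname{err}_j(H)=\int_{\mathbb B_R}\min\{1,|\phi_j/f_H-\eta_j|\}\,d\mu .
$$
The following is a uniform-in-bandwidth version of the argument of Devroye and Krzyżak (1989).

**Lemma 3.2.** *For all $H\in\mathcal H_n$ and $t>0$,*
$$
\mu\{x\in\mathbb B_R:f_H(x)\le t\}\le Ct. \tag{3.3}
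$$
*There is a deterministic sequence $\omega_n\to0$ such that, with high probability, $\operatorname{err}_j(H)\le\omega_n+C\rho_n$ for all $j$ and all $H\in\mathcal H_n$. If $\eta$ is Hölder continuous with exponent $\beta\in(0,1]$, then $\omega_n\le Cb_n^\beta$.*

**Proof:** On a cell $Q$ we have $f_H\ge\frac12K(0)\det A\cdot\mu(Q)$. Summing over the cells of positive mass, and using the decay of $K$, gives
$$
\int_{\mathbb B_R}\frac{d\mu}{f_H}\le C,\qquad
\sup_y\int\big(1+|A(x-y)|\big)\frac{K_H(x-y)}{f_H(x)}\,\mu(dx)\le C. \tag{3.4}
$$
The first bound implies (3.3).

The bias $\int|E\phi_j/f_H-\eta_j|\,d\mu$ is at most
$$
\iint\frac{K_H(x-y)}{f_H(x)}\,|\eta_j(y)-\eta_j(x)|\,\mu(dy)\,\mu(dx).
$$
Let $\omega_n$ be the supremum of this expression over $j$ and $H\in\mathcal H_n$. Suppose $g$ is $\beta$-Hölder with constant $L$. Since $|x-y|^\beta\le b_n^\beta(1+|A(x-y)|)$, (3.4) bounds the expression by $C(\|\eta_j-g\|_{L^1(\mu)}+Lb_n^\beta)$. Lipschitz functions are dense in $L^1(\mu)$, so both claims about $\omega_n$ follow.

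Now let $J=\int_{\mathbb B_R}|\phi_j-E\phi_j|/f_H\,d\mu$. Since $\operatorname{Var}\phi_j\le Cf_H/(nv_n)$, Jensen's inequality and (3.4) give $EJ\le C(nv_n)^{-1/2}$. By (3.4), one observation changes $J$ by at most $C/n$. As $n\rho_n^2\ge\log n$, McDiarmid's inequality gives $J\le C\rho_n$ with high probability, simultaneously for polynomially many matrices $H'$.

Choose these so that every $H\in\mathcal H_n$ has an $H'$ with $\sup|K_H-K_{H'}|\le n^{-5}$. Where $f_{H'}\ge1/n$, the ratios $\phi_j/f_H$ for the two matrices differ by at most $4n^{-2}$. The rest of $\mathbb B_R$ has mass at most $C/n$ by (3.3). ∎

## 4 Neighbors on an estimated plot

A small perturbation of the plot can change the neighbors completely if many points are almost equidistant from the new point. The following property excludes this.

**Definition.** The map $\bar\Phi$ is *$(\varepsilon,\delta)$-diffuse* if there is a Borel set $G\subset\mathbb B_R\times[0,1]$ with $\nu(G)\ge1-\varepsilon$ such that, for all $w\in G$ and $r\ge0$,
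$$
\nu\big\{w'\in G:\ \big|\,|\bar\Phi(w')-\bar\Phi(w)|-r\,\big|\le\delta\big\}\le1/n .
$$

We need the cone covering lemma (Devroye et al., 1996, Lemma 11.1). There is a constant $\gamma=\gamma(q)$ such that, for every finite Borel measure $m$ on $\mathbb R^{q+1}$, every point $y$ and every $t>0$,
$$
m\big\{z:\ m\{z':|z'-z|\le|y-z|\}\le t\big\}\le\gamma t. \tag{4.1}
$$
Put $\Gamma(t)=t^{1/(q-1)}\log(2+1/t)$, which tends to zero with $t$.

**Proposition 4.1.** *Fix $a\ge2$ and $\varepsilon\in[0,\frac12]$. For either rule, with high probability,*
$$
\begin{aligned}
L_n-L^*\le C\rho_n+C_q\Big[\,&\varepsilon+\frac1{\sqrt k}+\Gamma\Big(\frac kn\log\frac{4S}s\Big)+\int_{\mathbb B_R}|\pi\circ\Phi-\eta|_1\,d\mu\\
&+\mu\{x\in\mathbb B_R:|\Phi(x)|_1\notin[s,S]\}\Big].
\end{aligned}
$$
*The bound holds simultaneously for all $k\le n/2$, all $S\ge s\ge1/n$, and all $H_1,\dots,H_q\in\mathcal H_n$ for which $\bar\Phi$ is $(\varepsilon,4n^{-a})$-diffuse.*

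**Proof:** *Step 1: deterministic neighborhoods.* Let $\delta=n^{-a}$ and take $\mathcal N$ from Lemma 3.1. Keep only those $\Psi$ for which $\bar\Psi(w)=(\Psi(x),\tau u)$ is $(\varepsilon,2\delta)$-diffuse, and fix a corresponding set $G$ for each. Replacing $\Phi$ by a $\delta$-approximation changes distances by at most $2\delta$. So every $\Phi$ in the proposition is approximated by a retained $\Psi$.

Fix $\Psi$ and $k$. For $w\in G$ let
$$
B(w,r)=\{w'\in G:|\bar\Psi(w')-\bar\Psi(w)|\le r\}.
$$
Let $r(w)$ be the least $r\ge0$ with $\nu(B(w,r))\ge k/n$, and put $B^\pm(w)=B(w,r(w)\pm2\delta)$. Diffuseness gives
$$
\frac{k-1}n\le\nu(B^-(w))\le\frac kn\le\nu(B^+(w))\le\frac{k+1}n. \tag{4.2}
$$
Applying (4.1) to the image of $\nu|_G$ under $\bar\Psi$, we obtain for every $y\in\mathbb R^{q+1}$
$$
\nu\{w\in G:|y-\bar\Psi(w)|\le r(w)+2\delta\}\le2\gamma k/n. \tag{4.3}
$$

*Step 2: concentration.* Define
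$$
M_j^\pm(w)=\#\{i:W_i\in B^\pm(w),\,Y_i=j\},\qquad
J_j^\pm=\frac1k\int_G|M_j^\pm-EM_j^\pm|\,d\nu .
$$
The counts are binomial with mean at most $k+1$, so $EJ_j^\pm\le2/\sqrt k$. By (4.3), one observation changes $J_j^\pm$ by at most $4\gamma/n$. Apply McDiarmid's inequality and a union bound over $\Psi$, $k$, $j$ and the sign. Since $\log(n|\mathcal N|)\le Cn\rho_n^2$, with high probability all these choices satisfy
$$
J_j^\pm\le2/\sqrt k+C\rho_n,\qquad \tfrac1n\#\{i:W_i\notin G\}\le\varepsilon+C\rho_n. \tag{4.4}
$$
The rest of the proof is deterministic. We take $\Psi$ to be the approximation of the actual $\Phi$.

*Step 3: the actual neighbors.* For $w\in G$ put $M^\pm=\sum_jM_j^\pm$ and
$$
I^-=\{i:W_i\in B^-(w)\},\qquad I=\{i:|\bar\Phi(W_i)-\bar\Phi(w)|\le r(w)\}.
$$
Then $I^-\subset I$. If $i\in I\setminus I^-$, then either $W_i\in B^+(w)\setminus B^-(w)$, or
$$
W_i\notin G\quad\text{and}\quad|\bar\Phi(W_i)-\bar\Psi(w)|\le r(w)+\delta .
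$$
Let $M^0(w)$ count the indices with the latter property. By (4.3) and (4.4), $k^{-1}\int_GM^0\,d\nu\le2\gamma(\varepsilon+C\rho_n)$.

However ties are broken, one of $I$ and $N(w)$ contains the other. Therefore
$$
|N(w)\triangle I^-|\le\big||I|-k\big|+|I\setminus I^-|\le|M^--k|+2(M^+-M^-)+2M^0.
$$
By (4.2) and (4.4), the integral of the right side over $G$, divided by $k$, is at most $C_q(k^{-1/2}+\varepsilon)+C\rho_n$.

Put $\tilde\eta=\pi\circ\Psi$ and $\bar\eta(w)=\frac nk\int_{B^-(w)}\tilde\eta\,d\nu$. Since $EM_j^-(w)=n\int_{B^-(w)}\eta_j\,d\nu$,
$$
k|\hat\eta(w)-\bar\eta(w)|_1\le|N(w)\triangle I^-|+\sum_j|M_j^--EM_j^-|+n\int_{B^-(w)}|\tilde\eta-\eta|_1\,d\nu .
$$
Integrate over $G$, using Fubini's theorem and (4.3) for the last term. This yields
$$
\int_G|\hat\eta-\bar\eta|_1\,d\nu\le C_q\Big(k^{-1/2}+\varepsilon+\int_G|\tilde\eta-\eta|_1\,d\nu\Big)+C\rho_n. \tag{4.5}
$$

*Step 4: stable points.* For $j\ne l$ put $\Delta_{jl}=\tilde\eta_j-\tilde\eta_l$. Call $w\in G$ *$(j,l)$-unstable* if $\Delta_{jl}(w)>0$ and $\Delta_{jl}(w')<\Delta_{jl}(w)/2$ for some $w'\in B^-(w)$.

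Suppose that $j$ is a Bayes class at $w$ and that $g_n(w)=l\neq j$. The integrand in (2.1) is then at most $|\tilde\eta-\eta|_1+\Delta_{jl}$. If $\Delta_{jl}(w)>0$ and $w$ is not $(j,l)$-unstable, then (4.2) gives $\bar\eta_j-\bar\eta_l\ge(1-1/k)\Delta_{jl}/2$ at $w$. On the other hand $\hat\eta_j\le\hat\eta_l$. Hence
$$
\Delta_{jl}(w)\le2|\hat\eta(w)-\bar\eta(w)|_1+1/k. \tag{4.6}
$$

*Step 5: unstable points.* Let $G'=\{w\in G:s\le|\Phi|_1\le S\}$. On $G'$ we have $s/2\le|\Psi|_1\le2S$ and, by (2.2),
$$
|\tilde\eta-\pi\circ\Phi|_1\le2\sqrt q/n. \tag{4.7}
$$
Fix $t\in[1/n,1]$ and $\sigma\ge s/2$. Consider the $(j,l)$-unstable points with $t<\Delta_{jl}\le2t$ and $\sigma\le|\Psi|_1\le2\sigma$. Their images under $\bar\Psi$ lie in
$$
\{z\in[0,2\sigma]^q:|z_j-z_l|\le4t\sigma\}\times[0,\tau].
$$
As $\tau\le2t\sigma$, this set can be covered by $C_qt^{1-q}$ cubes of diameter at most $t\sigma/(4\sqrt q)$.

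Suppose a cube contains the image of such a point $w$, and its preimage in $G$ has mass at least $k/n$. Then $r(w)\le t\sigma/(4\sqrt q)$. By (2.2), $|\tilde\eta(w')-\tilde\eta(w)|_1\le t/2$ for all $w'\in B^-(w)$, which contradicts instability. So the points considered have mass at most $C_qt^{1-q}k/n$.

Put $\chi=\frac kn\log(4S/s)$ and $t_0=\chi^{1/(q-1)}\ge1/n$. Sum over the dyadic values of $\sigma$ between $s/2$ and $2S$, and over $t=2^it_0<1$, $i\ge0$. The integral of $\Delta_{jl}$ over the $(j,l)$-unstable points of $G'$ is then at most
$$
t_0+C_q\sum_t t^{2-q}\chi\le C_q\Gamma(\chi). \tag{4.8}
$$
Finally, bound (2.1) on $G'$ by (4.5)–(4.8). Outside $G'$, the integrand of (2.1) and $|\tilde\eta-\eta|_1$ are at most 2, and the mass of this set is at most $\varepsilon+\mu\{x\in\mathbb B_R:|\Phi|_1\notin[s,S]\}$. ∎

## 5 Ties on the plot

For the randomized rule, diffuseness is automatic.

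**Lemma 5.1.** *If $\tau=n^{-2}$ and $H_1,\dots,H_q\in\mathcal H_n$, then $\bar\Phi$ is $(\mu(\mathbb B_R^c),4n^{-8})$-diffuse.*

**Proof:** Take $G=\mathbb B_R\times[0,1]$. Distances on the plot are at most $2n$. If a distance is within $4n^{-8}$ of $r$, its square is within $20n^{-7}$ of $r^2$. For fixed $w$ and $x'$, this confines $(u'-u)^2$ to an interval of length $40n^{-3}$. Hence $u'$ lies in a set of measure at most $2\sqrt{40}\,n^{-3/2}\le1/n$. ∎

For the plain rule, the randomness of the sample has to take the place of $U$. The class densities may be constant on large sets, so diffuseness cannot be inherited from the limit of $\Phi$.

**Lemma 5.2.** *Let $\tau=0$ and let $\mu$ have a density $f$. There is $a=a(d,q)$ with the following property. For each $\varepsilon>0$ there is an $R$ such that, with high probability, $\bar\Phi$ is $(\varepsilon,4n^{-a})$-diffuse for all $H_1,\dots,H_q\in\mathcal H_n$.*

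We use two classical inequalities. Esseen's inequality (Tao and Vu, 2006, Lemma 7.17) states that a random vector $T$ in $\mathbb R^m$ satisfies
$$
\sup_yP(|T-y|\le s)\le C(m)\,s^m\int_{|\zeta|\le1/s}|E\exp(\mathrm i\zeta^{\mathsf T}T)|\,d\zeta .
$$
Remez's inequality (Borwein and Erdélyi, 1995, Section 5.1) implies that a nonzero polynomial $p$ of degree at most $m$ on an interval $I$ satisfies
$$
\lambda\{t\in I:|p(t)|\le s\sup_I|p|\}\le4s^{1/m}\lambda(I).
$$

**Proof:** Put
$$
D=qd^2+d+q+1,\qquad m=4D+1,\qquad \ell=n^{-(12m+3)}.
$$

*Step 1: a property of the kernel.* Let $V=(K,\partial_1K,\dots,\partial_1^{m-1}K)$. The functions $\partial_1K,\dots,\partial_1^mK$ are linearly independent, because the Fourier transform of $K$ does not vanish near $0$. So there are $m$ points at which the vectors $\partial_1V$ form a basis of $\mathbb R^m$.

Let $Q$ be a cube of volume at least one with these points in its interior, and let $\xi,\xi_1,\dots,\xi_m$ be independent and uniform on $Q$. The map $(\xi_1,\dots,\xi_m)\mapsto\sum_iV(\xi_i)$ has rank $m$ on a nonempty open set. Hence the law of this sum has a nonzero absolutely continuous part. By the Riemann–Lebesgue lemma there is $\kappa>0$ with
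$$
|E\exp(\mathrm i\zeta^{\mathsf T}V(\xi))|\le1-3\kappa\qquad(|\zeta|\ge1). \tag{5.1}
$$

*Step 2: the set $G$.* Choose $R$ and $\theta>0$ so that the sets
$$
E_j=\{x\in\mathbb B_R:\ \eta_j(x)f(x)\ge\theta,\ f(x)\le1/\theta\}
$$
together have mass at least $1-\varepsilon/2$. Put
$$
G_j(H)=\{x\in E_j:\ P(x-A^{-1}\xi\notin E_j)\le\kappa\}.
$$
By Markov's inequality and the continuity of translations in $L^1$,
$$
\lambda(E_j\setminus G_j(H))\le\kappa^{-1}\sup_{|y|\le Cb_n}\lambda(E_j\setminus(E_j+y))\to0,
$$
uniformly over $\mathcal H_n$. So $G=\bigcup_jG_j(H_j)\times[0,1]$ has mass at least $1-\varepsilon$.

*Step 3: one short segment.* Fix a class $j$ with $p_j=P(Y=j)>0$; for other classes $G_j$ is empty. Let $\Theta_j$ be the deterministic set of parameters $(A_1,\dots,A_q,x,z,r)$ with
$$
H_1,\dots,H_q\in\mathcal H_n,\quad x\in G_j(H_j),\quad z\in\mathbb R^q,\ |z|\le n,\quad 0\le r\le3n.
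$$
For such a parameter let $y_j$ be the first column of $A_j^{-1}$, so that $|y_j|\le1$. Define
$$
\psi(t)=\phi_j(x+ty_j),\qquad F(t)=|\Phi(x+ty_j)-z|^2-r^2 .
$$
We claim that
$$
P\Big(\sup_{[0,\ell]}|F|\le2\ell^{4m}\Big)\le C\Big(n^{2m}\ell^{m^2}+e^{-\kappa\theta nv_n/2}+e^{-np_j/8}\Big). \tag{5.2}
$$

Condition on all labels and on the points of the other classes. Except with probability at most $e^{-np_j/8}$, class $j$ has at least $np_j/2$ points. These are conditionally independent with density $\eta_jf/p_j$. Consider
$$
T=\sum_{i:Y_i=j}V(A_j(x-X_i))=\frac n{\det A_j}\big(\psi(0),\psi'(0),\dots,\psi^{(m-1)}(0)\big).
$$
Since $x\in G_j(H_j)$, the density of $A_j(x-X_i)$ is at least $\theta v_n/p_j$ on a set $Q'\subset Q$ with $P(\xi\in Q')\ge1-\kappa$. For $|\zeta|\ge1$, (5.1) therefore bounds the modulus of the characteristic function of each summand by
$$
1-\frac{\theta v_n}{p_j}\big((1-\kappa)-(1-2\kappa)\big)=1-\frac{\kappa\theta v_n}{p_j}.
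$$
Esseen's inequality gives, conditionally,
$$
\sup_yP(|T-y|\le s)\le C\big(s^m+e^{-\kappa\theta nv_n/2}\big). \tag{5.3}
$$

Under the conditioning, $F$ equals $(\psi-z_j)^2$ plus a fixed function. On the event in (5.2), each of the $2m$ values $\psi(i\ell/(2m))$, $1\le i\le2m$, thus lies within $2\ell^{2m}$ of one of two fixed numbers.

On $[0,\ell]$, the function $\psi$ differs from its Taylor polynomial of degree $2m-1$ by at most $Cn\ell^{2m}$. Inverting a fixed Vandermonde matrix, we see that each of the $2^{2m}$ choices of numbers determines $\ell^i\psi^{(i)}(0)$, $i<2m$, up to $Cn\ell^{2m}$. Hence $T$ lies in one of $2^{2m}$ fixed balls of radius $Cn^2\ell^m$. Now (5.3) gives (5.2).

*Step 4: all segments.* The set $\Theta_j$ lies in a cube of side $Cn$ in $\mathbb R^D$. By (3.2) and $\|A^{-1}-A'^{-1}\|\le\|A-A'\|$, the value $F(t)$, $0\le t\le\ell$, is Lipschitz in the parameter with constant $Cn^{d+2}$. So $(Cn^{d+3}\ell^{-4m})^D$ parameters from $\Theta_j$ suffice to approximate every $F$ within $\ell^{4m}$.

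Sum (5.2) over these parameters. The first term contributes at most $Cn^{(d+3)D+2m}\ell^m\le Cn^{-2}$. The other terms contribute less than any power of $n$, since $nv_n/\log n\to\infty$. Thus, with high probability,
$$
\sup_{[0,\ell]}|F|\ge\ell^{4m}\qquad\text{for all $j$ and all parameters in }\Theta_j. \tag{5.4}
$$

*Step 5: thin shells.* The $i$-th derivative of any potential in the direction $y_j$ is bounded by $Cn^{i+1}$. Hence $|F^{(4m+1)}|\le Cn^{4m+3}$. On $[0,\ell]$, the function $F$ therefore differs from its Taylor polynomial of degree $4m$ by at most $Cn^{-8m}\ell^{4m}$. From (5.4) and Remez's inequality,
$$
\lambda\{t\in[0,\ell]:|F(t)|\le\ell^{4m+1}\}\le Cn^{-2}\ell. \tag{5.5}
$$

Let $Z=\{x\in G_j(H_j):\big||\Phi(x)-z|^2-r^2\big|\le\ell^{4m+1}\}$. Cut each line parallel to $y_j$ into translates of $[0,\ell]y_j$. In a segment that meets $Z$, apply (5.5) at points of $Z$ tending to the infimum of $Z$ in that segment. This shows that $Z$ fills at most a fraction $Cn^{-2}$ of the segment. All such segments lie in $\mathbb B_{R+1}$. By Fubini's theorem, $\mu(Z)\le\lambda(Z)/\theta\le Cn^{-2}$.

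Take $a=(12m+3)(4m+1)+2$, and let $z$ be a value of $\Phi$. If $\big||\Phi(x)-z|-r\big|\le4n^{-a}$, then $r\le3n$ and the squares differ by at most $20n^{1-a}\le\ell^{4m+1}$. Summing over $j$ bounds the mass of each shell in $G$ by $Cn^{-2}\le1/n$. ∎

## 6 Bayes consistency

From now on $H_1,\dots,H_q$ and $k$ are arbitrary measurable functions of the training data. We assume that, almost surely,
$$
\|H_j\|\to0,\qquad \frac{n\det H_j^{1/2}}{\Lambda_n}\to\infty\qquad(j=1,\dots,q). \tag{6.1}
$$
The eccentricities and relative sizes of the matrices are not otherwise restricted.

Suppose, for example, that $H_j=h_j^2\hat\Sigma_j$, where the scatter estimates have positive definite limits. Then (6.1) reads $h_j\to0$ and $nh_j^d/\Lambda_n\to\infty$. This includes the bandwidth range in the proof of Pokotylo and Mosler, and any cross-validation within such a range.

**Theorem 6.1 (separate bandwidth matrices).** *Let $K$ be a smooth kernel, let $q\ge2$, and let $X$ have a density. Assume (6.1), and that $k\to\infty$ and $k/n\to0$ almost surely. Then the plain rule satisfies $L_n\to L^*$ almost surely.*

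**Proof:** By Egorov's theorem, the convergence in (6.1) is uniform on an event of probability arbitrarily close to one. On that event $H_j\in\mathcal H_n$ for all large $n$, for some deterministic sequences satisfying (3.1). It suffices to prove convergence almost surely on that event.

Fix $\varepsilon\in(0,\frac12]$ and take $a$ and $R$ from Lemma 5.2. By Lemma 3.2, $\phi_j/f_{H_j}\to\eta_j$ in $\mu$-measure on $\mathbb B_R$. Since $\|H_j\|\to0$, we also have $f_{H_j}\to f$ in $L^1(\lambda)$, and hence in $\mu$-measure. Thus $\Phi\to f\eta$ in $\mu$-measure on $\mathbb B_R$.

As $f>0$ $\mu$-almost everywhere, the integral in Proposition 4.1 tends to zero. Fix $0<s<S$ with $\mu\{f\notin[2s,S/2]\}\le\varepsilon$. Then the last term in the proposition has upper limit at most $\varepsilon$. The terms involving $k$ and $\rho_n$ tend to zero. Hence $\limsup(L_n-L^*)\le2C_q\varepsilon$. Let $\varepsilon\to0$ along a sequence. ∎

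**Theorem 6.2 (universal consistency).** *Let $K$ be a smooth kernel, let $q\ge2$, and let $H_1=\dots=H_q$ satisfy (6.1). Assume that $k\to\infty$ and $(k\log n)/n\to0$ almost surely. Then, for every distribution of $(X,Y)$, the randomized rule satisfies $L_n\to L^*$ almost surely.*

**Proof:** As before, we may assume that the common matrix $H$ lies in $\mathcal H_n$. Take $R$ with $\mu(\mathbb B_R^c)\le\frac12$. Applying (2.2) with $z=\eta$ and $z'=\Phi/f_H$ gives
$$
\int_{\mathbb B_R}|\pi\circ\Phi-\eta|_1\,d\mu\le2\sum_j\operatorname{err}_j(H).
$$
If $|\Phi|_1<1/n$, then either $f_H\le2/n$ or $|\Phi/f_H-\eta|_1\ge\frac12$. So, by (3.3),
$$
\mu\{x\in\mathbb B_R:|\Phi|_1\notin[1/n,n]\}\le C/n+2\sum_j\operatorname{err}_j(H).
$$
Use Proposition 4.1 with $a=8$, $s=1/n$ and $S=n$, together with Lemmas 3.2 and 5.1. With high probability, for all $H\in\mathcal H_n$ and $k\le n/2$,
$$
L_n-L^*\le C_q\,\mu(\mathbb B_R^c)+C\Big[\omega_n+\rho_n+\frac1{\sqrt k}+\Gamma\Big(\frac{k\log(4n^2)}n\Big)\Big]. \tag{6.2}
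$$
Let $n\to\infty$ and then $R\to\infty$. ∎

**Theorem 6.3 (rate of convergence).** *Let $\mu$ be any distribution on $\mathbb B_R$, and let $\eta$ be Hölder continuous with exponent $\beta\in(0,1]$. Use the randomized rule with the Gaussian kernel and*
$$
H_j=h^2I,\qquad h=\Big(\frac{(\log n)^{d+1}}n\Big)^{1/(2\beta+d)},\qquad k=\lceil n^{2/(q+1)}\rceil .
$$
*Then, almost surely for all large $n$,*
$$
L_n-L^*\le C(\log n)^2\big(n^{-\beta/(2\beta+d)}+n^{-1/(q+1)}\big).
$$
*The same bound holds for $EL_n-L^*$. The constant depends only on $d,q,R,\beta$ and the Hölder constant.*

**Proof:** Take $b_n=h$ and $v_n=h^d$ in (6.2). Then $\rho_n=h^\beta$ and $\omega_n\le Ch^\beta$, and $h^\beta\le n^{-\beta/(2\beta+d)}\log n$. The two terms involving $k$ are at most $Cn^{-1/(q+1)}(\log n)^2$.

In Lemmas 3.1, 3.2 and 5.1 and in Proposition 4.1, the constants and the threshold for $n$ depend on the distribution only through the listed quantities. The exceptional event adds at most $Cn^{-2}$ to the expectation. ∎

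The minimax rate for this class of distributions is $n^{-\beta/(2\beta+d)}$ (Yang, 1999). The rule attains it up to $(\log n)^2$ whenever $q\le1+d/\beta$, which always holds for two classes.

## 7 Choice of the kernel

Smoothness of the kernel cannot be replaced by continuity. The kernel below is continuous and regular, and the bandwidth lies in the range used by Pokotylo and Mosler (2016). Their Theorem 5.1 therefore does not hold in the generality stated there.

**Theorem 7.1 (a continuous kernel).** *Let $X$ be uniform on $[0,1]$ and independent of $Y$, with $P(Y=1)=\frac23$ and $P(Y=2)=\frac13$. Let $h=n^{-3/4}$ and $1\le k\le n^{1/4}$. There is a continuous, even, compactly supported density $K$, non-increasing on $[0,\infty)$, for which the plain rule satisfies*
$$
\limsup_n EL_n\ge L^*+\tfrac29e^{-2}.
$$

**Proof:** We build $K$ so that the low-order digits of the potentials record the labels within distance $1/n$. Rescaling the plot does not affect the rule, so we omit the factor $1/(nh)$ and the normalization of $K$. Write $N=nh=n^{1/4}$.

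*Step 1: the kernel.* A *staircase* is an even step function with finitely many values, all rational, that is constant near $0$ and non-increasing on $[0,\infty)$. Start with $S_1=1_{[-1/2,1/2]}$, $O_0=(-1,1)$ and $\theta_0=n_0=1$.

Suppose that the jumps of the staircase $S_m$ have height at most $2^{1-m}$ and lie, together with $0$, in a symmetric open set $O_{m-1}$. Let $D$ be a common denominator of its values. Choose $n=n_m>n_{m-1}$ so large that $N\ge mD^2$ and that $[-1/N,1/N]$ lies in $O_{m-1}$ and in the interior of the top step. Choose a rational number
$$
0<\theta_m\le\min\{\theta_{m-1}/10,\ 1/(2Dn)\},
$$
and put $T_m=S_m+\theta_m1_{[-1/N,1/N]}$.

Let $O_m\subset O_{m-1}$ be a symmetric open set of measure at most $n^{-2}$ that contains $0$ and the jump points of $T_m$. Obtain the staircase $S_{m+1}$ by splitting each jump of $T_m$ into two jumps of half the height. Do this by changing the function only inside $O_m$ and away from $0$.

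Since $\sup|S_{m+1}-S_m|\le\theta_m+2^{-m}$, the staircases converge uniformly to a function $K\le2$. It is even, non-increasing on $[0,\infty)$ and supported in $[-1,1]$. It is continuous because the jump heights tend to zero. Moreover,
$$
K=T_m\ \text{outside }O_m,\qquad K(0)=T_m(0)+\theta',\qquad \theta'=\sum_{l>m}\theta_l\le\theta_m/9 .
$$

*Step 2: the plot at $n=n_m$.* Define the *type* $t(x)$ and the local counts $c(x)$ by
$$
t_j(x)=\sum_{i:Y_i=j}T_m\Big(\frac{x-X_i}h\Big),\qquad c_j(x)=\#\{i:Y_i=j,\ |x-X_i|\le1/n\}.
$$
Then $t_j(x)\in D^{-1}\mathbb Z+\theta_mc_j(x)$. Since $n\theta_m\le1/(2D)$, the type determines $c(x)$, and distinct types are at least $\theta_m$ apart.

Except with probability at most $h$, no difference of two of the points $X,X_1,\dots,X_n$ lies in $hO_m$. In that case $X$ is plotted at $t(X)$, and each $X_i$ is plotted at distance $\theta'$ from $t(X_i)$.

Suppose in addition that $c(X)=(0,1)$ and that at least $k$ training points have type $t(X)$. Since $\theta'<\theta_m-\theta'$, all $k$ neighbors have this type, and hence have $c_1=0$. A training point is included in its own count. So all neighbors have label 2, and the rule decides for class 2.

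We have $P(c(X)=(0,1))\to\frac23e^{-2}$, and deciding for class 2 costs an excess risk of $\frac13$. It remains to show that $P(\mathcal E)\to0$, where $\mathcal E$ is the event that $c(X)=(0,1)$ and fewer than $k$ training points have type $t(X)$.

*Step 3: rare types.* Call a point of a sample *lonely* if its counts are $(0,1)$ and fewer than $k$ sample points at distance greater than $2h$ share its type. By symmetry,
$$
P(\mathcal E)=nP(\mathcal E,\ |X_1-X|\le1/n).
$$
Replace $X_1$ by $X$, keeping the label $Y_1$. The new sample has the original distribution and is independent of $X_1$. On the event on the right, the replacement changes neither the type of $X$ nor the type of any point farther than $2h$ from $X$. So the first point of the new sample is lonely. Integrating over $X_1$ and using symmetry again,
$$
P(\mathcal E)\le2P(\text{the first point is lonely})=\tfrac2n\,E\,\#\{\text{lonely points}\}.
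$$

By Chernoff's bound, with probability tending to one, every sample point has at most $8N$ sample points within distance $2h$. Then at most $(16DN+1)^2$ types with counts $(0,1)$ occur in the sample. A type that contains a lonely point has at most $k+8N\le9N$ members. Since $n=N^4$ and $N\ge mD^2$,
$$
P(\mathcal E)\le\frac{18N(16DN+1)^2}{N^4}+o(1)\le\frac Cm+o(1)\to0. \qquad ∎
$$

## 8 Conclusion

The pot-pot classifier uses the labels twice, first to draw the plot and then to vote on it. With a merely continuous kernel, the plot can reveal single labels and the vote can fail. With a smooth kernel, the plot is described to polynomial accuracy by $o(n)$ bits, which is too little to bias the vote. This yields strong consistency for any number of separately scaled classes with densities. Under joint scaling with randomized tie-breaking it yields universal consistency and, for the Gaussian kernel and $q\le1+d/\beta$, a nearly minimax rate.

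Three questions remain open. We do not know how far the factor $\Lambda_n$ in (6.1) can be reduced, nor whether the plain rule is consistent for distributions without a density. We have also not treated the $\alpha$-procedure, the other separator proposed by Pokotylo and Mosler.
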